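\documentclass[final]{siamltex1213}
\usepackage{amssymb,amsmath}
\newtheorem{mydef}[theorem]{Definition}
\def\N{{\mathcal{N}}}
\def\U{{\mathcal{U}}}
\def\E{{\mathcal{E}}}
\def\P{{\mathbb{P}}}
\def\R{{\mathbb{R}}}
\def\rk{{\mathrm{rk}_\infty}}

\title{Sharp rank deficiency of Kalman error covariance matrices in linear time-varying systems with diffusive neutral modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear perfect model with $d_+$ positive and $m$ zero Lyapunov exponents, Gurumoorthy et al.\ bounded the asymptotic rank of the Kalman error covariances by $d_++m$. We determine how far the term $m$ can be lowered when the summed local Lyapunov exponents obey an almost sure invariance principle. The system is uniformly completely observable, with bounded propagators, inverse propagators, observation operators and observation precisions. Its modes may be coupled arbitrarily. We prove that $m$ can be replaced by a number $r(D)$, determined by the diffusion matrix $D$ of the neutral exponents through Brownian exit times from orthants. The bound is attained for every positive definite $D$. If the neutral exponents are uncorrelated and have positive variances, the rank is at most $d_++2$, however large $m$ is. If moreover $m\geq1$ and the propagators are i.i.d.\ and triangular with ordered exponents, an algebraic criterion decides whether it equals $d_++1$ or $d_++2$.
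\end{abstract}

\section{Introduction}

Data assimilation combines a dynamical model with noisy, partial observations in order to estimate a state. In the linear Gaussian case the Kalman filter does so optimally, and its error covariance records the uncertainty that remains \cite{Jazwinski}. Geophysical models are too large for this matrix to be stored, so one needs to know how many directions carry uncertainty. Assimilation in the unstable subspace (AUS) retains one direction for each non-negative Lyapunov exponent \cite{TP}.

Gurumoorthy, Grudzien, Apte, Carrassi and Jones \cite{GGACJ} justified this count for linear perfect models. If $d_+$ exponents are positive and $m$ are zero, all but $d_++m$ eigenvalues of the covariance tend to zero. Bocquet et al.\ \cite{Bocquet} added convergence rates and singular initial covariances. For a prior of full rank their bound is again $d_++m$, and their convergence result needs an extra condition when neutral modes are present. In observable autonomous systems the neutral variances vanish \cite{dSGG}. When a neutral growth rate fluctuates, this can fail already in dimension one, since the inverse variance follows a critical affine recursion and such recursions are recurrent \cite{BBE}. We know of no better upper bound than $d_++m$ for coupled, fluctuating neutral modes.

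This paper asks how many such modes can carry uncertainty \emph{at the same time}. We work under the boundedness and observability assumptions of Section~\ref{sec:setup}, and we suppose that the summed local Lyapunov exponents are approximated by a Brownian motion with drift. Let $D$ be its covariance along the neutral modes. In Theorem~\ref{thm:upper} we replace $m$ by a number $r(D)$, whatever the coupling between the modes, and show that the other neutral eigenvalues collapse at a stretched exponential rate. Corollary~\ref{cor:explicit} makes this explicit when the neutral variances are positive. The rank is at most $d_++1$ if all correlations are negative, $d_++2$ if they are at most $1/3$, and $d_++3$ if they are at most $1/2$. Any bound on the correlations below $1$ bounds the excess over $d_+$ independently of the dimension. In Theorem~\ref{thm:lower} we show, for every $D>0$, that neither the rank nor the power of the logarithm in the rate can be improved. Theorem~\ref{thm:exact} gives the exact rank for i.i.d.\ triangular propagators with ordered exponents and diagonal $D>0$.

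The closest probabilistic work concerns the return of an entire vector to a compact set. Aoun, Brofferio and Peign\'e \cite{ABP} prove recurrence of critical affine recursions that are governed by a single scalar walk. Cygan and Kloas \cite{CK} and Peign\'e and Woess \cite{PW} relate the recurrence of coordinatewise reflected walks to exit times from orthants. That relation is the idea behind our lower bound, and our rates have the form of the Dvoretzky--Erd\H{o}s test \cite{DE}. The new difficulty is that we control an intermediate eigenvalue of a coupled system. Its eigenspace moves, and coupling can pass uncertainty from one mode to another. Lemma~\ref{lem:scales} deals with this by giving up only a bounded number of scales.

Section~\ref{sec:notations} fixes notation. The upper bound is proved in Section~\ref{sec:nonaut}, and the lower bounds and exact ranks in Section~\ref{sec:iid}. Section~\ref{sec:discussion} discusses the scope of the results. Three probabilistic estimates are proved in the appendices.

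\section{Notations}\label{sec:notations}

The state dimension is $d$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the operator norm. The eigenvalues of a symmetric matrix are $\lambda_1\geq\cdots\geq\lambda_d$. The orthogonal projection onto coordinates $j,\dots,d$ is $\pi_j$, and $\pi_{d+1}=0$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line, and $f\asymp g$ means $C^{-1}g\leq f\leq Cg$.

\begin{mydef}[Asymptotic rank]
For a sequence of covariance matrices $\Delta_n$, let $\rk$ be the number of indices $j$ with $\limsup_{n}\lambda_j(\Delta_n)>0$.
\end{mydef}

This is the quantity bounded in \cite[Theorem 3.5]{GGACJ}.

\begin{mydef}[Persistence exponents]\label{def:theta}
Let $(W_i)_{i\in\N}$, $|\N|=m$, be a centered Brownian motion from the origin with covariance $D\geq0$ per unit time. For non-empty $I\subset\N$ put
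\[
p_I(T)=\P\big(W_i(t)\leq1\text{ for all }i\in I,\ t\leq T\big),\qquad
\theta(I)=\liminf_{T\to\infty}\frac{-\log p_I(T)}{\log T}.
\]
Let $\theta_0=0$, $\theta_r=\min_{|I|=r}\theta(I)$, and
\[
r(D)=\max\{r\leq m:\ \theta_r\leq1\}.
\]
\end{mydef}

By scaling, the level $1$ can be replaced by any positive levels without changing $\theta(I)$. If the submatrix $D_I$ is positive definite, then \cite{DeB,BS}
\begin{equation}\label{eq:cone}
p_I(T)\asymp T^{-\theta(I)},\qquad T\geq1 .
\end{equation}
Here $\theta(I)=1/2$ if $|I|=1$. If $|I|=k\geq2$, then $2\theta(I)$ is the positive root of $\alpha(\alpha+k-2)=\nu_I$, where $\nu_I$ is the principal Dirichlet eigenvalue of the spherical simplex $D_I^{-1/2}\R_+^k\cap\mathbb{S}^{k-1}$. For diagonal $D>0$, independence gives $\theta_r=r/2$ and $r(D)=\min(m,2)$.

\section{Non-autonomous systems}\label{sec:nonaut}

\subsection{Set up and assumptions}\label{sec:setup}

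Consider the perfect model
\[
x_n=A_nx_{n-1},\qquad y_n=H_nx_n+q_n ,
\]
where $x_0$ and the $q_n$ are independent Gaussian vectors with covariances $\Delta_0>0$ and $Q_n>0$. The coefficients may be random. In that case they are known to the filter, and the preceding description holds conditionally on them. With $\Omega_n=H_n^TQ_n^{-1}H_n$, the forecast and analysis error covariances satisfy
\begin{equation}\label{eq:KF}
\Sigma_n=A_n\Delta_{n-1}A_n^T,\qquad \Delta_n^{-1}=\Sigma_n^{-1}+\Omega_n .
\end{equation}
Write $B_{k:n}=A_n\cdots A_{k+1}$. Throughout the paper we assume that, for a constant $c\geq 1$ and all $n\geq1$,
\begin{equation}\label{eq:standing}
\|A_n\|,\ \|A_n^{-1}\|,\ \|H_n\|,\ \|Q_n^{-1}\|\leq c,\qquad
\sum_{k=n}^{n+d-1}B_{n:k}^T\Omega_kB_{n:k}\geq c^{-1}\mathrm{Id}.
\end{equation}
The last inequality is uniform complete observability. The bounds on $A_n^{-1}$ and $Q_n^{-1}$ are not assumed in \cite{GGACJ}. Since $\lambda_j(\Sigma_n)\asymp\lambda_j(\Delta_{n-1})$, both covariances have the same asymptotic rank, and we discuss only $\Delta_n$.

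\subsection{Local Lyapunov exponents}

Every system is triangular in a moving orthonormal frame. Given an orthogonal matrix $O_0$, the $QR$ method defines orthogonal $O_n$, and upper triangular $R_n$ with positive diagonal, by $A_nO_{n-1}=O_nR_n$. The local Lyapunov exponents and their sums are
\[
\xi_{i,n}=\log (R_n)_{ii},\qquad S_i(n)=\xi_{i,1}+\cdots+\xi_{i,n}.
\]

\begin{mydef}[Diffusive system]
The system is \emph{diffusive} if, for some choice of $O_0$ and possibly on an enlarged probability space, there are constants $\mu\in\R^d$ and $\beta<1/2$ and a centered, possibly degenerate, Brownian motion $W$ in $\R^d$ such that
\begin{equation}\label{eq:asip}
S(n)=n\mu+W(n)+O(n^\beta)\quad\text{almost surely}.
\end{equation}
\end{mydef}

By Lyapunov's criterion for triangular systems, the $\mu_i$ are the Lyapunov exponents in some order \cite{BP}. Let $\U=\{i:\mu_i>0\}$ and $\N=\{i:\mu_i=0\}$, of sizes $d_+$ and $m$. Let $D$ be the covariance of $(W_i(1))_{i\in\N}$. This is the neutral block of the diffusion matrix of finite-time exponents studied in \cite{KP}.

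Approximations of the form \eqref{eq:asip} hold for sums of bounded i.i.d.\ vectors \cite{Einmahl}. They are also known for H\"older observables of large classes of chaotic maps \cite{MN} and for Iwasawa cocycles of random matrix products \cite{CDM}. The definition says nothing about the entries of $R_n$ above the diagonal, which we call the \emph{coupling}. They may depend on the whole path of $S$.

\subsection{Observability and the information matrix}

The following standard comparison removes the observations from the problem.

\begin{lemma}\label{lem:gram}
Let $\Gamma_n=\sum_{k=0}^nB_{k:n}^{-T}B_{k:n}^{-1}$. Then $C^{-1}\Gamma_n\leq\Delta_n^{-1}\leq C\Gamma_n$ for all $n$.
\end{lemma}
\begin{proof}
Fix $u$ and let $z_k=B_{k:n}^{-1}u$. By \eqref{eq:KF},
\[
u^T\Delta_n^{-1}u=z_0^T\Delta_0^{-1}z_0+\sum_{k=1}^nz_k^T\Omega_kz_k ,
\]
which gives the upper bound. For $1\leq k\leq n-d+1$, \eqref{eq:standing} gives $|z_k|^2\leq c\sum_{l=k}^{k+d-1}z_l^T\Omega_lz_l$. The prior term controls $|z_0|^2$. Each of the fewer than $d$ remaining $z_k$ lies within $d$ steps of a controlled one. Summing gives the lower bound.
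\end{proof}

\subsection{Bounded backward trajectories}

By Lemma~\ref{lem:gram}, if $\lambda_j(\Delta_n)$ is not small, then a $j$-dimensional space of states has no large backward trajectory. We now translate this into a condition on the local exponents.

Fix $n$ and count time backwards from $n$. For integers $0\leq t\leq n$ and $u\in\R^d$ put
\[
Z_j(t)=S_j(n-t)-S_j(n),\qquad u(t)=R_{n-t+1}^{-1}\cdots R_n^{-1}u,\qquad u(0)=u .
\]
Thus $|u(t)|=|B_{n-t:n}^{-1}O_nu|$. Triangularity gives, for $s\leq t$,
\begin{equation}\label{eq:voc}
e^{-Z_j(t)}u_j(t)-e^{-Z_j(s)}u_j(s)=\sum_{s<v\leq t}e^{-Z_j(v)}f_j(v),
\end{equation}
where $f_j(v)=\sum_{l>j}(R_{n-v+1}^{-1})_{jl}\,u_l(v-1)$. In particular $|f_j(v)|\leq c\,|\pi_{j+1}u(v-1)|$.

Without coupling, a bounded trajectory forces some $Z_j$ to stay bounded above. With coupling this is false. Take $d=2$, and suppose that $Z_1\leq0$ up to step $v$ and that $Z_2$ is maximal at $v-1$. A single unit coupling at step $v$ and the vector $u=(1,-e^{Z_1(v)-Z_2(v-1)})$ give $u_1(t)=0$ for $t\geq v$. Then $|u(t)|_\infty\leq1$ throughout, although both walks may become large. The next lemma recovers the uncoupled conclusion scale by scale. Its part (b) is needed only in Section~\ref{sec:exact}, and involves
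\begin{equation}\label{eq:G}
G_i(s,t)=\sum_{s<v\leq t}(R_{n-v+1}^{-1})_{i-1,i}\;e^{Z_i(v-1)-Z_{i-1}(v)} .
\end{equation}

\begin{lemma}\label{lem:scales}
Let $n\geq n_0(d,c,\mu)$, $h=\lceil n^{3/4}\rceil$, $\ell\geq n^{1/4}$, $M\geq12d$ and $\ell_k=M^k\ell$. Suppose that
\begin{equation}\label{eq:short}
|Z_j(t)-Z_j(s)+\mu_j(t-s)|\leq\ell\quad\text{for all $j$, whenever } 0\leq t-s\leq dh .
\end{equation}
Let $\E$ be a subspace of dimension $d_++r$, $1\leq r\leq m$, with $|u(t)|\leq e^\ell|u|$ for all $u\in\E$ and $t\leq n$. Call $T\leq n/2$ \emph{$k$-admissible} if $|Z_j(t)|\leq\ell_{k+1}/(8d)$ for all $j\in\N$ and $t\leq T$.

Then for all but at most $d^2$ of the integers $k\geq0$ with $\ell_{k+1}\leq\sqrt n$, there is a set $I\subset\N$ of size $r$ such that, for every $i\in I$ and every $k$-admissible $T$:

{\rm(a)} $Z_i(T)\leq3\ell_k$;

{\rm(b)} if $i-1\in\N$, then $|G_i(s,T)|\leq\exp\big(3\ell_k-\min\{Z_{i-1}(s),Z_{i-1}(T)\}\big)$ for all $s\leq T$.
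\end{lemma}
\begin{proof}
Choose $n_0$ so that $dh\leq n/2$, $e^\ell\geq\max(6,2+cn)$, and $|\mu_j|h\geq3\sqrt n$ whenever $\mu_j\neq0$.

\noindent\textbf{Step 1: selecting the modes.} The maps $\pi_i|_\E$, $1\leq i\leq d$, have at most $d^2$ singular values in total. Discard every $k$ for which one of them lies in $(e^{-\ell_{k+1}},e^{-\ell_k}]$. These intervals are disjoint, so at most $d^2$ values of $k$ are lost. Fix a remaining $k$ and put $\eta=e^{-\ell_{k+1}}$.

Let $n_i$ count the singular values of $\pi_i|_\E$ that exceed $e^{-\ell_k}$. Then $n_1=\dim\E$ and $n_{d+1}=0$. The forms $|\pi_iu|^2$ and $|\pi_{i+1}u|^2$ differ by $u_i^2$, so interlacing gives $n_i-n_{i+1}\in\{0,1\}$. Hence $J=\{i:n_i=n_{i+1}+1\}$ has $d_++r$ elements.

Let $i\in J$. We have $|\pi_{i+1}u|\leq\eta|u|$ on a subspace of $\E$ of codimension $n_{i+1}$, and $|\pi_iu|\geq e^{-\ell_k}|u|$ on a subspace of dimension $n_{i+1}+1$. These subspaces share a unit vector $u$, which satisfies
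\begin{equation}\label{eq:pivot}
|u_i|\geq\tfrac12e^{-\ell_k},\qquad|\pi_{i+1}u|\leq\eta .
\end{equation}

\noindent\textbf{Step 2: the later coordinates stay negligible.} Let $T$ be $k$-admissible, and note that $T=0$ always is. Put $\Lambda=e^{\ell_{k+1}/(2d)}$ and $\Lambda'=\Lambda/(2+cn)$. Since $M\geq12d$, we have $\Lambda'\geq\Lambda^{1/2}e^{2\ell}$. For $1\leq j\leq d+1$ define
\[
b_j=\max\Big\{\eta,\ \max_{t\leq T+(j-1)h}|\pi_ju(t)|\Big\}.
\]

Suppose $\mu_j\geq0$. Then
\begin{equation}\label{eq:growth}
e^{Z_j(t)-Z_j(s)}\leq\Lambda'\qquad\text{for } s\leq t\leq T+dh .
\end{equation}
For $\mu_j=0$ this follows from admissibility and \eqref{eq:short}. For $\mu_j>0$, each block of $h$ steps decreases $Z_j$, and the remaining steps add at most $\ell$. Now \eqref{eq:voc} with $s=0$ gives
\begin{equation}\label{eq:fwd}
|u_j(t)-e^{Z_j(t)}u_j|\leq cn\Lambda'b_{j+1},\qquad t\leq T+(j-1)h .
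\end{equation}

Suppose $\mu_j<0$. Apply \eqref{eq:voc} between $t$ and $t+h$ and solve for $u_j(t)$. Using \eqref{eq:short} and $|u(t+h)|\leq e^\ell$, we get
\begin{equation}\label{eq:bwd}
|u_j(t)|\leq e^{\mu_jh+2\ell}+cne^\ell b_{j+1}\leq(1+cn)\Lambda'b_{j+1},\qquad t\leq T+(j-1)h,
\end{equation}
because $e^{\mu_jh+2\ell}\leq\eta$.

For $j>i$ we have $|u_j|\leq\eta$, so in both cases $b_j\leq\Lambda b_{j+1}$. As $b_{d+1}=\eta=\Lambda^{-2d}$, it follows that
\begin{equation}\label{eq:b}
\Lambda b_{i+1}\leq\eta^{1/2},\qquad\Lambda^2b_{i+1}\leq1 .
\end{equation}

\noindent\textbf{Step 3: the selected coordinate.} If $\mu_i<0$, then \eqref{eq:bwd} at $t=0$ and \eqref{eq:b} give $|u_i|\leq\eta^{1/2}$, contrary to \eqref{eq:pivot}. So $J\subset\U\cup\N$, and $J$ contains a set $I\subset\N$ of size $r$. For $i\in I$, \eqref{eq:fwd} and \eqref{eq:b} give $e^{Z_i(T)}|u_i|\leq e^\ell+1$. Together with \eqref{eq:pivot} this proves (a).

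For (b), \eqref{eq:fwd} shows that for $v\leq T$ the term $f_{i-1}(v)$ differs from $(R_{n-v+1}^{-1})_{i-1,i}\,e^{Z_i(v-1)}u_i$ by at most $c\Lambda b_{i+1}$. Insert this in \eqref{eq:voc} with $j=i-1$ and use \eqref{eq:growth}:
\[
|u_i|\,|G_i(s,T)|\leq e^{\ell}\big(e^{-Z_{i-1}(T)}+e^{-Z_{i-1}(s)}\big)+\Lambda^2b_{i+1}\,e^{-Z_{i-1}(T)} .
\]
Now \eqref{eq:pivot} and \eqref{eq:b} give (b).
\end{proof}

\subsection{The asymptotic rank of the error covariance}

\begin{theorem}\label{thm:upper}
Consider a diffusive system satisfying \eqref{eq:standing}. Let $r(D)<r\leq m$ and $a>1/(2\theta_r-2)$. Then almost surely
\begin{equation}\label{eq:rate}
\lambda_{d_++r}(\Delta_n)\leq\exp\left(-\frac{\sqrt n}{(\log n)^a}\right)\quad\text{for all sufficiently large } n .
\end{equation}
Moreover, $\rk\leq d_++r(D)$ almost surely.
\end{theorem}
\begin{proof}
If $r(D)=m$, the rank bound is that of \cite{GGACJ}. Otherwise it follows from \eqref{eq:rate}, which we now prove. Note that $\theta_r>1$ forces $D\neq0$. Choose $\theta\in(1,\theta_r)$ and $\epsilon\in(0,a)$ with
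\begin{equation}\label{eq:choice}
2\theta(a-\epsilon)-2a-\epsilon>1 .
\end{equation}
For $N=2^p$ put $\ell=2\sqrt N(\log N)^{-a}$ and $\ell_k=M^k\ell$, where $M\geq32d$ is fixed below. Let $K$ be the largest integer with $\ell_K\leq\sqrt N(\log N)^{-\epsilon}$.

\noindent\textbf{Step 1: one scale.} Let $V$ be a Brownian motion with covariance $D$, and let $\tau(x)$ be the first time at which $|V|_\infty=x$. Let $E_k$ be the event that some $r$ coordinates of $V$ stay at most $4\ell_k$ throughout the interval $[\tau(\ell_k),\tau(\ell_{k+1}/(16d))]$.

The rescaled increments
\[
V'(t)=\ell_k^{-1}\big(V(\tau(\ell_k)+\ell_k^2t)-V(\tau(\ell_k))\big)
\]
form a Brownian motion independent of the past $\mathcal F_{\tau(\ell_k)}$. On $E_k$, some $r$ coordinates of $V'$ stay at most $5$ until $|V'|_\infty$ reaches $M/(32d)$. That level is reached before time $T_M=M^2/\log^2M$ with probability at most $Ce^{-\kappa\log^2M}$. Hence
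\[
\P(E_k\mid\mathcal F_{\tau(\ell_k)})\leq\sum_{|I|=r}p_I(T_M/25)+Ce^{-\kappa\log^2M}.
\]
Since $\theta<\theta_r$, we can fix $M$ so large that
\begin{equation}\label{eq:onescale}
\P(E_k\mid\mathcal F_{\tau(\ell_k)})\leq\tfrac12M^{-2\theta}.
\end{equation}

\noindent\textbf{Step 2: all scales.} Call $V$ \emph{exceptional} if $\tau(\ell_K)>N/2$, or if all but at most $d^2$ of $E_0,\dots,E_{K-1}$ occur. The first alternative has probability at most $C\exp(-\kappa(\log N)^{2\epsilon})$. Since $E_k\in\mathcal F_{\tau(\ell_{k+1})}$, the second has probability at most $2^K(M^{-2\theta}/2)^{K-d^2}\leq CM^{-2\theta K}$. Therefore
\[
\P(V\text{ is exceptional})\leq C(\log N)^{-2\theta(a-\epsilon)} .
\]

Extend $W$ to a two-sided Brownian motion and put $g=\ell^2(\log N)^{-\epsilon}$. For each grid point $t_0\in g\mathbb Z\cap[N,3N]$ consider
\[
V^{t_0}(t)=\big(W_i(t_0-t)-W_i(t_0)\big)_{i\in\N}.
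\]
There are at most $C(\log N)^{2a+\epsilon}$ grid points. By \eqref{eq:choice} and the Borel--Cantelli lemma, almost surely no $V^{t_0}$ is exceptional once $p$ is large.

\noindent\textbf{Step 3: return to the filter.} The probability that a coordinate of $W$ oscillates by more than $\ell/4$ on some subinterval of $[0,3N]$ of length $2g$ is at most $C(N/g)\exp(-\kappa(\log N)^\epsilon)$. This is summable in $p$. So almost surely, for large $p$, there is no such oscillation, and the error in \eqref{eq:asip} is at most $\ell/8$ up to time $2N$.

Let $n\in[N,2N]$ and let $t_0$ be the grid point in $[n,n+g)$. Since $dh\leq g$ for large $p$, condition \eqref{eq:short} holds. Also
\begin{equation}\label{eq:approx}
|Z_i(\lfloor t\rfloor)-V^{t_0}_i(t)|\leq\ell,\qquad i\in\N,\quad 0\leq t\leq N/2 .
\end{equation}

Suppose \eqref{eq:rate} fails at $n$. Then $\lambda_{d_++r}(\Delta_n)\geq e^{-\ell}$. By Lemma~\ref{lem:gram}, $\Gamma_n\leq Ce^\ell\leq e^{2\ell}$ as a form on a subspace of dimension $d_++r$. Thus Lemma~\ref{lem:scales} applies.

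The path $V=V^{t_0}$ is not exceptional, so $\tau(\ell_K)\leq N/2$. For $k<K$ and $t\leq\tau(\ell_{k+1}/(16d))$, \eqref{eq:approx} shows that $\lfloor t\rfloor$ is $k$-admissible. Lemma~\ref{lem:scales}(a) and \eqref{eq:approx} then show that $E_k$ occurs for all but at most $d^2$ values of $k<K$. So $V$ is exceptional, a contradiction.
\end{proof}

\subsection{Bounds independent of the number of neutral modes}

\begin{corollary}\label{cor:explicit}
Consider a diffusive system satisfying \eqref{eq:standing}, with $D_{ii}>0$ for all $i\in\N$. Suppose that $D_{ij}\leq\rho\sqrt{D_{ii}D_{jj}}$ for all $i\neq j$. Then almost surely
\[
\rk-d_+\leq
\begin{cases}
1&\text{if }\rho<0,\\
2&\text{if }\rho\leq1/3,\\
3&\text{if }\rho\leq1/2,\\
r_\rho&\text{if }\rho<1,
\end{cases}
\]
where $r_\rho$ is finite and depends only on $\rho$.
\end{corollary}
\begin{proof}
Normalize the variances to one. By Slepian's inequality \cite{Slepian}, $p_I(T)$ does not decrease when the correlations increase. So it suffices to show $\theta(I)>1$ when $I$ has the appropriate size $k$ and all correlations equal $\rho$. We may assume $\rho>-1$ in the first case, $\rho=1/3$ and $\rho=1/2$ in the next two, and $\rho\geq0$ in the last.

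\noindent\textbf{case 1: $k=2$, $\rho<0$.} The cone is a wedge of angle $\arccos(-\rho)<\pi/2$, so $\theta(I)=\pi/(2\arccos(-\rho))>1$.

\noindent\textbf{case 2: $k=3$, $\rho=1/3$.} We need $\nu_I>6$. The spherical triangle has area $3\arccos(-1/3)-\pi<2.60$. The cap $\{x_3>1/\sqrt3\}$ has area $2\pi(1-1/\sqrt3)>2.65$ and principal eigenvalue $6$, with eigenfunction $3x_3^2-1$. Caps minimize the principal eigenvalue among domains of a given area \cite{FH}, so $\nu_I>6$.

\noindent\textbf{case 3: $k=4$, $\rho=1/2$.} The coordinates are proportional to the gaps between one Brownian particle and $k$ independent pursuers, all starting on the same side of it. The mean capture time is infinite for $k\leq3$ \cite{BG} and finite for $k=4$ \cite{RT}. By \eqref{eq:cone}, a finite mean is equivalent to $\theta(I)>1$.

\noindent\textbf{case 4: $k$ large, $0\leq\rho<1$.} The simplex occupies the fraction
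\[
\sigma=\P\big(\sqrt\rho\,\zeta_0+\sqrt{1-\rho}\max_{1\leq i\leq k}\zeta_i<0\big)
\]
of the sphere, where the $\zeta_i$ are independent standard normal variables. This tends to zero as $k\to\infty$. The Friedland--Hayman inequality \cite{FH} states that $2\theta(I)\geq\frac32+\frac12\log\frac1{4\sigma}$ when $\sigma\leq1/4$, in every dimension. Hence $\theta(I)>1$ once $\sigma<1/(4e)$.
\end{proof}

\section{Systems with independent propagators}\label{sec:iid}

In this section the $A_n$ are i.i.d.\ and upper triangular, with positive diagonal entries $e^{\xi_{i,n}}$. The exponents $\mu_i=\mathbb E\,\xi_{i,1}$ satisfy $\mu_1\geq\cdots\geq\mu_d$. We assume $m\geq1$ and that the covariance $D$ of $(\xi_{i,1})_{i\in\N}$ is positive definite. The observations are arbitrary subject to \eqref{eq:standing}. We call this an \emph{i.i.d.\ triangular system}. It is diffusive with $O_n=\mathrm{Id}$ \cite{Einmahl}.

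Let $A_n^0$ be the diagonal block of $A_n$ indexed by $\N$.

\begin{mydef}[Free mode]
A mode $j\in\N$ is \emph{free} if there is a deterministic vector $w_j\neq0$ with $A_1^0w_j=e^{\xi_{j,1}}w_j$ almost surely. The number of free modes is $m_0$.
\end{mydef}

The first neutral mode is always free. All are free when $A_n^0$ is diagonal, and every $D>0$ occurs for such a system.

\subsection{Optimality of the rank and of the rate}

\begin{theorem}\label{thm:lower}
Let $I$ be a non-empty set of free modes of an i.i.d.\ triangular system, and let $\E_I$ be spanned by the unstable coordinate vectors and the $w_j$, $j\in I$. The following hold almost surely.

{\rm(a)} If $\theta(I)\leq1$, the restriction of the form $\Delta_n^{-1}$ to $\E_I$ is bounded along a subsequence. In particular $\rk\geq d_++|I|$.

{\rm(b)} If $\theta(I)>1$, then \eqref{eq:rate} is false for $r=|I|$ and $a\leq1/(2\theta(I)-2)$.

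\noindent Consequently, if $A_n^0$ is diagonal, then $\rk=d_++r(D)$, and the range of $a$ in Theorem~\ref{thm:upper} is exact.
\end{theorem}
\begin{proof}
As $D>0$, the random eigenvalues $e^{\xi_{j,1}}$ are distinct, so the $w_j$ are linearly independent. The space $\E_I$ is invariant. In the given basis the restricted system is upper triangular with diagonal neutral block, and we apply \eqref{eq:voc} to it, with a new constant $c$.

We use two general facts. First, dropping finitely many initial terms from $\Gamma_n$ changes it by a factor bounded uniformly in large $n$. So Kolmogorov's zero--one law applies to asymptotic properties of $\Gamma_n$ that are insensitive to bounded factors. Second, we use the Kochen--Stone lemma \cite{KS}. If $\sum\P(F_n)=\infty$ and
\[
\sum_{n,n'\leq N}\P(F_n\cap F_{n'})\leq C\Big(\sum_{n\leq N}\P(F_n)\Big)^2\quad\text{for large }N,
\]
then with positive probability infinitely many $F_n$ occur.

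(a) Let $F_n$ be the event that, for all $0\leq s\leq t\leq n$,
\begin{equation}\label{eq:Fn}
\begin{aligned}
Z_j(t)&\leq x-\log^2(1+t),&&j\in I,\\
Z_i(t)-Z_i(s)&\leq x+x\log(1+t)-\mu_i(t-s)/2,&&i\in\U .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:repulsion}, we can fix $x$ so that $\P(F_n)\geq\kappa n^{-\theta(I)}$. Thus $\sum\P(F_n)=\infty$. The conditions of $F_{n+n'}$ with $t\leq n'$ form a copy of $F_{n'}$ that is independent of $F_n$. Hence $\P(F_n\cap F_{n+n'})\leq\P(F_n)\P(F_{n'})$, and infinitely many $F_n$ occur with positive probability.

On $F_n$, the neutral coordinates of $u(t)$ decay faster than every power of $t$, uniformly in $n$ and in unit vectors $u\in\E_I$. The unstable coordinates inherit this property by downward induction. Indeed, if $|\pi_{i+1}u(t)|\leq C(1+t)^{-L}$, then \eqref{eq:voc} and \eqref{eq:Fn} give
\[
|u_i(t)|\leq C(1+t)^x\sum_{v=0}^te^{-\mu_i(t-v)/2}(1+v)^{-L}\leq C(1+t)^{x-L}.
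\]
So $\Gamma_n\leq C$ on $\E_I$ whenever $F_n$ occurs. The zero--one law, Lemma~\ref{lem:gram} and the min--max principle prove (a).

(b) Write $\theta=\theta(I)$. It suffices to take $a=1/(2\theta-2)$. Put $\ell(t)=\sqrt t\,(\log t)^{-a}/(14d)$, and define $t_{p+1}=t_p+\lceil\ell(t_p)^2\rceil$, starting from a large integer. Let $F'_p$ be the event that $W_j(s)-W_j(t_p)\leq\ell(t_p)$ for all $j\in I$ and $0\leq s\leq t_p$.

By \eqref{eq:cone}, $\P(F'_p)\asymp(\log t_p)^{-2a\theta}$. So $\sum\P(F'_p)$ diverges like $\int dt/(t\log t)$. For $q>p$, independence of increments gives
\[
\P(F'_p\cap F'_q)\leq C\,\P(F'_p)\Big(\frac{\ell(t_q)^2}{t_q-t_p}\Big)^{\theta}
\leq C\,\P(F'_p)\big(\P(F'_q)+(q-p)^{-\theta}\big),
\]
where the two terms cover $t_q\geq2t_p$ and $t_q<2t_p$. Since $\theta>1$, infinitely many $F'_p$ occur with positive probability.

Take such an $n=t_p$, large, and write $\ell=\ell(n)$. By \eqref{eq:asip}, $Z_j\leq2\ell$ for $j\in I$. Condition \eqref{eq:short} also holds for large $n$, so the unstable increments $Z_i(t)-Z_i(s)$ are at most $\ell$, as in the proof of \eqref{eq:growth}. Induction in \eqref{eq:voc} gives $|u(t)|\leq e^{3d\ell}|u|$ on $\E_I$. Hence $\lambda_{d_++|I|}(\Delta_n)\geq e^{-7d\ell}$. By the zero--one law, almost surely
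\[
\liminf_{n\to\infty}\ n^{-1/2}(\log n)^a\log\frac{1}{\lambda_{d_++|I|}(\Delta_n)}\leq\frac12 .
\]
This proves (b). The last assertion follows by choosing $I$ to attain $\theta_r$ and using Theorem~\ref{thm:upper}.
\end{proof}

Part (a) also shows that the null space found in \cite[Theorem 3.7]{GGACJ} cannot be enlarged by any fixed direction when $A_n^0$ is diagonal. Single modes have $\theta=1/2$, and $z^T\Delta_nz\geq(z^Tu)^2/(u^T\Delta_n^{-1}u)$. So $\limsup z^T\Delta_nz>0$ for every $z$ that is not orthogonal to the unstable-neutral space.

\subsection{The exact rank for uncorrelated neutral modes}\label{sec:exact}

\begin{theorem}\label{thm:exact}
For an i.i.d.\ triangular system with diagonal $D$, almost surely
\[
\rk=d_++\min(2,m_0).
\]
\end{theorem}
\begin{proof}
Here $\theta(I)=|I|/2$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it remains to prove that $\lambda_{d_++2}(\Delta_n)\to0$ when $m_0=1$ and $m\geq2$. We label modes by their diagonal entries, so that a mode keeps its label when the basis is reordered.

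\noindent\textbf{Step 1: adapted bases.} Let $j\in\N$ be a mode that is not free, and let $l\in\N$ be its predecessor. Write their $2\times2$ block of $A_n$ as $\left(\begin{smallmatrix}\alpha_n&\gamma_n\\0&\beta_n\end{smallmatrix}\right)$. Suppose the blocks for $n=1,2$ commute almost surely, that is, $\gamma_1(\alpha_2-\beta_2)=\gamma_2(\alpha_1-\beta_1)$. Since $\P(\alpha_1\neq\beta_1)>0$, there is a constant $\omega$ with $\gamma_n=\omega(\alpha_n-\beta_n)$. Replacing the basis vector $e_j$ by $e_j-\omega e_l$ makes the block diagonal. We can then exchange the two basis vectors and keep $A_n$ triangular.

Repeat this operation. Mode $j$ cannot reach the first neutral position, since it would then be free. So there is a deterministic basis in which $A_n$ is triangular and $j$ has a neutral predecessor $l(j)$ whose blocks with $j$ fail to commute with positive probability. Fix one such basis for each mode that is not free.

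\noindent\textbf{Step 2: an additional constraint.} We follow the proof of Theorem~\ref{thm:upper} with $r=2$, applying Lemma~\ref{lem:scales} in each of these bases. Changes of basis affect only constants, and at most $d^3$ scales are discarded. At a remaining scale $k$, each basis gives a pair of modes. If two pairs differ, then three modes satisfy (a). Otherwise there is a single pair $\{i,j\}$, and since $m_0=1$ we may assume that $j$ is not free.

In this second case put $l=l(j)$. We claim that for all $k$-admissible $s\leq v\leq t$,
\begin{equation}\label{eq:extra}
Z_j(v)-Z_l(v)+\min\{Z_l(s),Z_l(t)\}\leq4\ell_k .
\end{equation}
Suppose not, and put $X=Z_j-Z_l$. Since $Z_j(s)\leq3\ell_k$, we get $X(v)-X(s)>\ell_k\geq n^{1/4}$. Lemma~\ref{lem:cancel} then gives $|G_j(s,t)|\geq e^{X(v)-\ell_k}$ in the basis adapted to $j$. Comparing with Lemma~\ref{lem:scales}(b) yields \eqref{eq:extra} after all.

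\noindent\textbf{Step 3: one scale.} Redefine $E_k$ as the event that one of the following holds on $[\tau(\ell_k),\tau(\ell_{k+1}/(16d))]$. Either three coordinates of $V$ stay at most $4\ell_k$. Or two coordinates $V_i,V_j$ do, with $j$ not free, and $V$ satisfies \eqref{eq:extra} with $l=l(j)$ and right side $7\ell_k$. By Step 2 and \eqref{eq:approx}, a failure of \eqref{eq:rate} forces all but $d^3$ of the $E_k$.

Given $\mathcal F_{\tau(\ell_k)}$, the first alternative has probability $O(M^{-3}\log^3M)$, as before. The second has probability $o(M^{-2})$, by Lemma~\ref{lem:bessel} applied to $V'$. Fix $M$ so that the total is at most $M^{-2}/4$. This is \eqref{eq:onescale} with $\theta=1+\log2/(2\log M)>1$. Choose $a$ and $\epsilon$ satisfying \eqref{eq:choice}. Steps 2 and 3 of the proof of Theorem~\ref{thm:upper} now apply with $d^3$ in place of $d^2$, and give \eqref{eq:rate} for $r=2$.
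\end{proof}

\subsection{A $30$-dimensional illustration}

Take $d=30$ and $H_n=Q_n=\mathrm{Id}$. Let the diagonal of $A_n$ consist of four entries $2$, ten entries $e^{\xi_{j,n}}$ and sixteen entries $1/2$, and let $\zeta_{0,n},\dots,\zeta_{10,n}$ be independent random signs. The four systems below have the same Lyapunov spectrum, for which \cite{GGACJ} gives $\rk\leq14$.

\begin{center}
\begin{tabular}{llc}
$\xi_{j,n}$ & coupling & $\rk$\\ \hline
$\zeta_{j,n}$ & ones on the superdiagonal & $5$\\
$\zeta_{j,n}$ & none & $6$\\
$\zeta_{j,n}+\zeta_{0,n}$ & none & $7$\\
$\zeta_{0,n}$ & none & $14$
\end{tabular}
\end{center}

The first two rows follow from Theorem~\ref{thm:exact}. In the first, a free mode other than the first neutral one would make $e^{\xi_{j,n}}-e^{\xi_{j-1,n}}$ constant. The third row follows from Theorem~\ref{thm:lower} and case 3 of Corollary~\ref{cor:explicit}. In the last row $\Gamma_n$ is diagonal with ten equal neutral entries, so Theorem~\ref{thm:lower}(a) for a single neutral mode applies. Thus the Lyapunov spectrum alone allows no bound better than $d_++m$.

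\section{Discussion}\label{sec:discussion}

For the diffusive systems considered here, the number of neutral modes that can carry uncertainty together is limited by the correlations of their growth rates. For uncorrelated modes with positive variances the limit is two, for the reason behind P\'olya's theorem: $\sum n^{-r/2}$ diverges only for $r\leq2$. No coupling can push the rank above $d_++r(D)$, although coupling can lower it.

This does not justify running AUS with only $d_++2$ directions. In the uncoupled case every neutral mode regains variance infinitely often, so the rank of the covariance and the number of directions that it eventually uses are different quantities.

The exact rank remains open in general when the neutral modes are both correlated and coupled, and we do not claim that Theorem~\ref{thm:upper} is sharp for singular $D$. Our results also concern exponents that are exactly zero. Small non-zero exponents and model noise, for which fluctuations of the local exponents are known to matter \cite{GCB}, would require a finite-time version of the argument.

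\appendix

\section{Random walks confined to an orthant}

The following is a form of the familiar repulsion of a conditioned walk from the boundary.

\begin{lemma}\label{lem:repulsion}
For an i.i.d.\ triangular system and non-empty $I\subset\N$, there are $x$ and $\kappa>0$ such that the event \eqref{eq:Fn} has probability at least $\kappa n^{-\theta(I)}$ for all $n\geq 1$.
\end{lemma}
\begin{proof}
Write $\theta=\theta(I)$, and let $J_n(y)$ be the event that $Z_j(t)<y$ for all $j\in I$ and $t\leq n$. The walk $(Z_j)_{j\in I}$ is centered, with bounded steps and non-singular covariance. By \cite[Theorems 1 and 3]{DW}, which are classical for $|I|=1$, we have $\P(J_n(x_0))\asymp n^{-\theta}$ for a sufficiently large fixed $x_0$. Moreover, given $J_n(x_0)$, the vector $(Z_j(n)/\sqrt n)_{j\in I}$ has a limit law with positive density on the negative orthant.

Hence, for large integers $y$, with probability at least $\kappa y^{-2\theta}$ the event $J_{y^2}(x_0)$ occurs and all these coordinates end below $-y$. The Markov property gives $\P(J_{n+y^2}(x_0))\geq\kappa y^{-2\theta}\P(J_n(y))$. Therefore
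\begin{equation}\label{eq:uniform}
\P(J_n(y))\leq C(y^2/n)^{\theta},\qquad y\geq1 .
\end{equation}
The same holds with exponent $1/2$ for a single neutral coordinate or its negative.

Fix $j\in I$ and $t_0\leq t\leq n$, with $t_0$ large, and put $L=x_0+\log^2(1+t)$. Suppose that $J_n(x_0)$ occurs and $Z_j(t)>-\log^2(1+t)$. Then the following three events occur.

(i) The walk stays below $x_0$ up to time $t/2$. This has probability at most $Ct^{-\theta}$.

(ii) $Z_j(s)-Z_j(t)<L$ for $3t/4\leq s\leq t$. This has probability at most $CLt^{-1/2}$.

(iii) $Z_j(s)-Z_j(t)<L$ for $t\leq s\leq\min(2t,n)$. This has probability at most $CL(1+\min(t,n-t))^{-1/2}$.

If $t\leq n/3$ and $\max_{i\in I}|Z_i(2t)|\leq\sqrt t\log t$, a fourth event occurs.

(iv) The increments after time $2t$ stay below $x_0+\sqrt t\log t$. By \eqref{eq:uniform}, this has probability at most $C(t\log^2t/n)^\theta$.

These events depend on disjoint sets of steps, none of which lies in $(t/2,3t/4]$. Given all steps outside that interval, the Berry--Esseen theorem bounds the probability of $|Z_j(t)|\leq L$ by $CLt^{-1/2}$. The case $t\leq n/3$ with $\max_{i\in I}|Z_i(2t)|>\sqrt t\log t$ contributes at most $Ce^{-\kappa\log^2t}(t^2/n)^\theta$, by Hoeffding's inequality and \eqref{eq:uniform}. Altogether,
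\[
\P\big(J_n(x_0),\ Z_j(t)>-\log^2(1+t)\big)\leq\frac{Cn^{-\theta}(\log t)^{6+2\theta}}{t\,(1+\min(t,n-t))^{1/2}} .
\]

Next let $i\in\U$. The walk $Z_i(t)+\mu_it/2$ has negative drift and bounded steps. By the exponential martingale inequality, applied backwards from $t$, the second condition of \eqref{eq:Fn} fails at a given $t$ with probability at most $(1+t)^{-\kappa x}$. By \eqref{eq:uniform}, it fails together with $J_n(x_0)$ occurring with probability at most $C(1+t)^{-\kappa x}(t^2/n)^\theta$. The constants do not depend on $x$.

Take $\kappa x\geq2\theta+2$ and sum both bounds over $t_0\leq t\leq n$ and over the coordinates. For $t_0$ large the total is at most $\P(J_n(x_0))/2$, uniformly in $n$. Finally, enlarge $x$ so that \eqref{eq:Fn} holds automatically for $t<t_0$.
\end{proof}

\section{Two estimates for coupled modes}

The first estimate, an argument of Littlewood--Offord type, rules out large cancellations in \eqref{eq:G}.

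\begin{lemma}\label{lem:cancel}
In an i.i.d.\ triangular system, let $j\in\N$ have predecessor $l\in\N$. Suppose that their $2\times2$ blocks in $A_1$ and $A_2$ fail to commute with positive probability, and put $X=Z_j-Z_l$. Almost surely, for all large $n$ and all $0\leq s\leq v\leq t\leq n$,
\[
X(v)\geq X(s)+n^{1/4}\quad\text{implies}\quad|G_j(s,t)|\geq\exp\big(X(v)-n^{1/4}\big).
\]
\end{lemma}
\begin{proof}
Fix $n$ and let $T_v$ be the block of $A_{n-v+1}^{-1}$. Group the steps into pairs $(2p+1,2p+2)$. A pair inside $(s,t]$ contributes
\[
e^{Z_j(2p)-Z_l(2p+2)}\,(T_{2p+2}T_{2p+1})_{12}
\]
to $G_j(s,t)$, and exchanging its two propagators changes no other term. Call a pair \emph{good} if the off-diagonal entry of its commutator has modulus at least $\delta$. We fix $\delta>0$ so that this has positive probability. Exchanging a good pair changes $G_j(s,t)$ by an amount of modulus $\asymp e^{X(2p)}$.

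Let $w=\lceil\log^2n\rceil$. Outside an event of probability $ne^{-\kappa w}$, any $w$ consecutive pairs include a good one. Condition on the unordered pairs. This determines the good pairs and the values of $X$ at even times, while the orders within the pairs are independent and uniform.

Fix $s,v,t$, and let $s',v'$ be the first and last even times in $[s,v]$. The steps of $X$ are bounded, so we need only consider the case $X(v')\geq X(s')+n^{1/4}/2$. Between $s'$ and $v'$, the walk passes within $O(1)$ of each level $X(v')-iw^2$, $1\leq i\leq w$, at an even time. Within $O(w)$ steps of each passage choose a good pair. For large $n$ these pairs are distinct and lie in $(s',v']$. The changes they produce have moduli at least $\exp(X(v')-2w^3)$, and successive moduli differ by a factor of at least $3$.

Fix the orders of all other pairs. The $2^w$ possible values of $G_j(s,t)$ are then separated by at least $\frac12\exp(X(v')-2w^3)$. For large $n$, at most one of them violates the conclusion. The probability of a violation at time $n$ is therefore at most $ne^{-\kappa w}+(n+1)^32^{-w}$, which is summable.
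\end{proof}

\begin{lemma}\label{lem:bessel}
Let $V$ be a Brownian motion from the origin with independent, non-degenerate coordinates, and let $\tau(L)$ be the first time at which $|V|_\infty=L$. Let $i\neq j$ and $l\neq j$, where $l=i$ is allowed. Let $F(T)$ be the event that $V_i,V_j\leq5$ on $[0,T]$ and
\begin{equation}\label{eq:nodip}
V_j(v)-V_l(v)+\min\{V_l(s),V_l(t)\}\leq8\quad\text{for all } s\leq v\leq t\leq T .
\end{equation}
Then $\P(F(\tau(L)))=o(L^{-2})$ as $L\to\infty$.
\end{lemma}
\begin{proof}
Let $\psi(x)$ be the probability, starting from $x$, that $V_i,V_j<5$ until $\tau(L)$. It is harmonic for the generator $\frac12\sum D_{kk}\partial_k^2$ and vanishes on the faces $x_i=5$ and $x_j=5$. Odd reflection in these faces extends it to a harmonic function on $(-L,L)^m$ bounded by $1$. Interior derivative estimates give $|\partial_i\partial_j\psi|\leq CL^{-2}$ for $|x|_\infty\leq L/2$. For $L\geq 10$, integration from the two faces yields
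\[
\psi(x)\leq CL^{-2}\varphi(x),\qquad\varphi(x)=(5-x_i)(5-x_j),
\]
for such $x$ with $x_i,x_j\leq5$. For fixed $T$ we have $\P(\tau(L/2)\leq T)=o(L^{-2})$. So the Markov property at time $T$ gives
\[
\limsup_{L\to\infty}L^2\,\P(F(\tau(L)))\leq C\,\mathbb E\big[\varphi(V(T));F(T)\big]=25\,C\,\P^\varphi(F(T)).
\]
Here $\P^\varphi$ is the Doob transform. Under it the coordinates remain independent, $5-V_i$ and $5-V_j$ are multiples of three-dimensional Bessel processes, and the other coordinates are Brownian.

It remains to show that $\P^\varphi(F(T))\to0$. Put
\[
Y_T=T^{-1/2}\big(V_j(2T)-V_l(2T)+\min\{V_l(T),V_l(3T)\}\big).
\]
By scaling, $Y_T$ converges in law to the same expression at $T=1$ for processes started at zero. The limit exceeds $1$ with positive probability, because the four values involved have a positive joint density on the negative orthant and $V_l(2)$ can be very negative. Hence $\P^\varphi(\limsup_TY_T\geq1)>0$. Realize the Bessel processes as norms of Brownian motions. The event then lies in the tail $\sigma$-field of a Brownian motion, so it has probability one. Thus \eqref{eq:nodip} eventually fails, $\P^\varphi$-almost surely.
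\end{proof}

\end{document}
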